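# Rarer or Milder? The Exact Frequency–Severity Frontier of Adaptive Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-Aware Adaptive Conformal Inference (ACI) lowers the long-run cost of constraint violations by reacting more strongly to severe ones. Since cost is frequency times severity, we ask whether an online margin can make failures milder as well as rarer. We determine exactly the least average severity that can be guaranteed at a given miscoverage frequency $v$. The answer covers every continuous increasing cost, and adversarial scores that may react to the margin in closed loop. Deterministic calibrated rules, including Cost-Aware ACI, can be forced to pay the maximal cost at every failure. The optimum is attained by a random margin whose law solves a Volterra equation, and it needs no severity feedback. For linear cost and non-reactive scores, the optimal severity $\kappa$, as a fraction of the maximum, solves $v=\kappa^{-1}\mathrm e^{1-1/\kappa}$. At 90% coverage, this reduces the worst-case cost almost fivefold. A supervised variant keeps this guarantee and converges to the true quantile on i.i.d. log-concave scores, where it is again optimal.

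## 1 Introduction

A controller that relies on a learned model usually tightens its safety constraint by a margin. ACI [10] tunes this margin online so that the prediction error exceeds it with a prescribed long-run frequency. Wu, Pan, Ong and Xue [20] point out that this update treats small and large failures alike, which they call severity-blindness. Their Cost-Aware ACI feeds the violation cost into the update and bounds both the violation frequency $V$ and the average cost $J$.

A smaller $J$ can come from fewer violations or from milder ones, and these bounds do not separate the two. In the first row of Table 1 of [20], the cost-aware update divides $J$ by 5.1 and $V$ by 4.8. The cost per violation moves only from 0.089 to 0.085. This suggests the following question.

> *At a given frequency of failures, how mild can an online margin force them to be? Does it help to observe their severity?*

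We answer both parts. Our contributions are as follows.

- **Exact Frontier:** We give a formula for the least cost that a calibrated algorithm can guarantee, for every cost function and every Lipschitz constant of the closed loop (Theorems 1 and 2). It is always strictly below the best deterministic guarantee.
- **An Optimal Severity-Blind Algorithm:** *Dithered ACI* keeps the update of [20] and replaces the empirical quantile by a random margin. Every point of the frontier is attained from the miscoverage bit alone. The severity weight only selects a point on the frontier (Corollary 1).
- **Refined Guarantees:** Severity feedback can be used to switch the dither off when it is not needed (Theorem 3). One fixed dither gives the size of a failure an exponential tail at every step (Proposition 2). For linear cost and non-reactive scores, we also find the sharp price of $O(1/T)$ calibration (Proposition 3).

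**Related Work:** ACI has been extended to general losses and to several losses at once [9, 14], and to tail risks such as CVaR [8, 22]. The size of the error also enters the update in [19]. The methods that bound a cost can do so by letting the miscoverage frequency fall. Feldman et al. [9] attain several target levels exactly, but only under an additional compatibility assumption on the risks. To our knowledge, no nontrivial adversarial bound on severity at a prescribed frequency was known. Work on efficiency [15, 17, 18] measures the size of the prediction set, and the random thresholds of [4] serve to obtain conditional coverage.

Several of our tools are classical. Approachability [6, 16] reduces long-run constraints to a one-step game, and gradient descent on a multiplier implements this reduction [1]. Principato and Stoltz [17] apply approachability to ACI. Our task is to solve the one-step game for severity. Equalizing strategies defined by integral equations come from games of timing [13], and exponential random thresholds are familiar from online rent-or-buy problems [12]. Our supervisor switches on a running budget, as in conservative bandits [21]. Inverse-square laws like that of Proposition 3 appear for queues [5] and in the analysis of hard coverage constraints [15].

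**Notations:** We write $x_+=\max\{x,0\}$, $\mathbb I(\cdot)$ for the indicator, and $\mathrm e$ for Euler's number. $\mathbb E_k$ denotes expectation given everything that happened before step $k$.

## 2 Preliminaries

We first isolate the calibration problem inside the control loop of [20], and then show what deterministic rules can achieve.

### 2.1 Problem Formulation

**Scores.** The controller of [20] aims to keep $h(\boldsymbol x_k)\ge0$. It requires a learned prediction of $h(\boldsymbol x_k)$ to be at least a margin $q_k$. The score is the absolute error of this prediction, and its known upper bound is rescaled here to 1. The control input depends on the margin, so the score may depend on it too.

**Assumption 1 (Reactive Scores).** The score at step $k$ is $s_k(q_k)$, where $s_k:[0,1]\to[0,1]$ is $\ell$-Lipschitz for a known $\ell\ge0$.

The case $\ell=0$ is the usual setting of online conformal prediction.

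**Online Protocol.** At step $k$, the environment chooses $s_k$ and the algorithm chooses $q_k\in\{0^-\}\cup[0,1]$. Both may use the entire past, and both may randomize, independently of each other given the past. The margin $0^-$ is the empty prediction set, the limit of the margin $-\epsilon$ in [20]. It acts as $0$ in formulas but always counts as a miscoverage. The miscoverage indicator, overshoot and cost are
$$
e_k=\mathbb I\big(s_k(q_k)>q_k\text{ or }q_k=0^-\big),\qquad z_k=(s_k(q_k)-q_k)_+,\qquad c_k=\rho(z_k).
$$

**Assumption 2 (Cost).** The function $\rho:[0,1]\to[0,1]$ is continuous and strictly increasing, with $\rho(0)=0$ and $\rho(1)=1$.

The physical depth $(-h(\boldsymbol x_k))_+$ of a violation is at most $z_k$. Equality holds when the tightened constraint is active and the error is adverse. Our upper bounds therefore also bound the physical cost, and our lower bounds concern the case of equality.

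**Objectives.** The frequency, average cost and severity are
$$
\hat\alpha_T=\frac1T\sum_{k=1}^Te_k,\qquad J_T=\frac1T\sum_{k=1}^Tc_k,\qquad \bar c_T=\frac{J_T}{\hat\alpha_T}.
$$

### 2.2 Cost-Aware Adaptive Conformal Inference

Fix $\alpha\in(0,1)$ and $\beta\ge0$. Cost-Aware ACI uses the boosted loss $L_k=e_k(1+\beta c_k)=e_k+\beta c_k$. It updates $\delta_{k+1}=\delta_k+\gamma(\alpha-L_k)$ and takes the empirical $(1-\delta_k)$-quantile of past scores as its margin. Standard ACI is the case $\beta=0$.

We call an algorithm **calibrated** if, almost surely in every environment,
$$
\frac1T\sum_{k=1}^TL_k=\hat\alpha_T(1+\beta\bar c_T)\longrightarrow\alpha. \tag{1}
$$
Cost-Aware ACI has this property [20, Lemma 2 and Proposition 2]. Equation (1) places $(\hat\alpha_T,\bar c_T)$ on a hyperbola without saying where. Since $c_k\le e_k$, it gives the trivial bound $\limsup_TJ_T\le\alpha/(1+\beta)$. No deterministic rule improves on this.

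**Proposition 1 (Deterministic Rules Do Not Control Severity).** *For every deterministic calibrated algorithm, there is a sequence of constant score functions on which every miscoverage costs 1, so that $J_T\to\alpha/(1+\beta)$. More generally, if the margin lies, given the past, in an interval of length $w<1$, the environment can make every miscoverage cost at least $\rho(1-w)$.*

## 3 Dithered Adaptive Conformal Inference

By Proposition 1, severity control requires substantial randomization. We now construct the appropriate distribution.

### 3.1 The Equalizing Dither

Suppose a score function satisfies $s(\tau)=\tau$. By Assumption 1, the cost at a margin $q\le\tau$ is at most
$$
K(\tau,q):=\rho\big(\min\{(1+\ell)(\tau-q)_+,\ 1-q\}\big).
$$
Given $\theta>0$, we seek a random margin under which the expected value of $\theta c-e$ is the same for every crossing point $\tau$. Let $u_0\equiv1$ on $[0,1]$, viewed as the distribution function of a unit mass at 0. Define
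$$
u_{n+1}(\tau)=\int_{[0,1]}K(\tau,q)\,du_n(q),\qquad U_\theta=\sum_{n\ge0}\theta^nu_n,\qquad a_\theta=\frac1{U_\theta(1)}. \tag{2}
$$
The **dither** is the distribution function $F_\theta=a_\theta U_\theta$, with its atom $a_\theta$ placed at $0^-$. For $\ell=0$ and $\rho(z)=z$, it is $F_\theta(q)=\mathrm e^{-\theta(1-q)}$.

The quantity that answers our question is
$$
\boxed{\,J^*(\alpha,\beta):=\max_{\theta>0}\frac{\alpha-a_\theta}{\beta+\theta}\,} \tag{3}
$$
which we abbreviate to $J^*$.

### 3.2 Online Margin Synthesis

Let $C=1/(1+\beta-\alpha)$. In Algorithm 1, the variable $\delta_k$ no longer indexes a quantile. Instead, $C\delta_k$ is the Lagrange multiplier of the constraint (1).

> **Algorithm 1: Dithered ACI**
>
> **Require:** $\alpha$, $\beta$ and step sizes $1\ge\gamma_1\ge\gamma_2\ge\dots>0$. Set $\delta_1=\alpha$.
>
> For $k=1,2,\dots$:
> 1. **Fallback:** if $\delta_k\le0$, set $q_k=1$.
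> 2. **Empty set:** if $\delta_k\ge1$, set $q_k=0^-$.
> 3. **Dither:** otherwise, draw $q_k\sim F_{\theta_k}$, where $\theta_k=1/(C\delta_k)-\beta>0$.
> 4. **Update:** apply $q_k$, observe $L_k$, and set $\delta_{k+1}=\delta_k+\gamma_k(\alpha-L_k)$.

For $\beta=0$, the algorithm observes only $e_k$. If also $\ell=0$ and the cost is linear, step 3 reads $q_k=1+\delta_k\ln(\xi_k)/(1-\alpha)$, where $\xi_k$ is uniform on $(0,1)$ and negative values are replaced by $0^-$.

The dither is designed for the worst case and is conservative on easy data. We therefore also use it as a safeguard for an arbitrary deterministic calibrated algorithm $\mathcal B$, such as Cost-Aware ACI. The **supervised algorithm** uses Algorithm 1, with $\gamma_n=n^{-1/2}$, at those steps $k$ for which
$$
\sum_{i<k}(c_i-J^*)>k^{2/3}. \tag{4}
$$
It uses $\mathcal B$ at all other steps. Each component is advanced only on its own steps.

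## 4 Theoretical Analysis

We first solve the one-step game (Lemmas 1 and 2) and record the properties of the update (Lemma 3). These yield matching bounds (Theorems 1 and 2) and the frontier (Corollaries 1 and 2). Three refinements follow. The proofs are in Appendix A.

**Lemma 1 (Well-Posedness).** *For every $\theta>0$, the series in (2) converges uniformly. The function $F_\theta$ is a distribution function whose only atom is at the origin, and*
$$
\theta\int K(\tau,q)\,dF_\theta(q)=F_\theta(\tau)-a_\theta\qquad(0\le\tau\le1). \tag{5}
$$
*The maximum in (3) is attained, and $0<J^*<\alpha/(1+\beta)$.*

**Lemma 2 (Value of the One-Step Game).** *Let $\theta>0$, and let $e$ and $c$ be the miscoverage indicator and cost of one step.*

*(a) If $q\sim F_\theta$, then $\theta\,\mathbb Ec\le\mathbb Ee-a_\theta$ for every score function allowed by Assumption 1.*

*(b) There is a random score function, allowed by Assumption 1, such that $\theta\,\mathbb Ec\ge\mathbb Ee-a_\theta$ for every margin $q$.*

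Part (a) includes $\ell>1$, where a larger margin may fail although a smaller one succeeds. The next lemma is the standard analysis of the update [2, 23].

**Lemma 3 (Calibration and Regret).** *Let $W=3+\beta$. On every run of Algorithm 1, for all $m\le n$,*
$$
\Big|\sum_{k=1}^n(L_k-\alpha)\Big|\le\frac W{\gamma_n},\qquad \sum_{k=m}^n\delta_k(L_k-\alpha)\le\frac{W^2}2\Big(\frac1{\gamma_n}+\sum_{k=1}^n\gamma_k\Big).
$$

The second sum is the linearized regret of [20, Proposition 3], taken against the comparator 0. With the dither in place, this regret controls the excess of the cost over $J^*$.

**Theorem 1 (Upper Bound on Average Cost).** *In every environment, for every $T$ and $\zeta\in(0,1)$, Algorithm 1 satisfies with probability at least $1-\zeta$*
$$
J_T\le J^*+\frac{CW^2}{2T}\Big(\frac1{\gamma_T}+\sum_{k=1}^T\gamma_k\Big)+(1+CW^2)\sqrt{\frac{2\ln(1/\zeta)}T}.
$$
*With $\gamma_k=k^{-1/2}$, it is calibrated and $\limsup_TJ_T\le J^*$ almost surely.*

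**Theorem 2 (Matching Lower Bound).** *For each $\theta>0$, there is an i.i.d. environment in which every algorithm satisfies*
$$
\theta J_T\ge\hat\alpha_T-a_\theta-o(1)\quad\text{almost surely}. \tag{6}
$$
*If $\theta$ attains the maximum in (3), every calibrated algorithm has $\liminf_TJ_T\ge J^*$ almost surely in this environment.*

The lower bound holds even for algorithms that know the distribution and observe each past score function in full. Thus $J^*$ is the exact minimax cost. Define the **frontier** $\kappa^*(v):=J^*(v,0)/v$ for $v\in(0,1)$.

**Corollary 1 (Frequency–Severity Frontier).**

1. *Some algorithm guarantees $\liminf_T\hat\alpha_T\ge v$ and $\limsup_T\bar c_T\le\kappa$, almost surely in every environment, if and only if $\kappa\ge\kappa^*(v)$. In that case an algorithm that observes only $e_k$ does so, with $\hat\alpha_T\to v$.*
2. *For every $\beta\ge0$, we have $J^*(\alpha,\beta)=v\kappa^*(v)$, where $v=\alpha-\beta J^*(\alpha,\beta)$.*

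In the worst case, therefore, weighting failures by severity achieves the same frequency and cost as lowering the target level.

**Corollary 2 (Explicit Frontiers).**

1. *For $\ell=0$ and $\rho(z)=z$, $\kappa^*(v)$ is the unique root in $(0,1)$ of $v=\kappa^{-1}\mathrm e^{1-1/\kappa}$.*
2. *For $\ell=0$ and $\rho(z)=z^p$ with $p>0$, $\kappa^*(v)\sim\Gamma(p+1)/\ln^p(1/v)$ as $v\to0$.*
3. *For $\rho(z)=z$ and all $\ell$ and $v$,*
$$
\frac1{8\mathrm e}\min\Big\{1,\frac{1+\ell}{\ln(\mathrm e/v)}\Big\}\le\kappa^*(v)\le\min\Big\{1,\frac{1+\ell}{\ln(\mathrm e/v)}\Big\}.
$$

By part 1, a small guaranteed severity requires an exponentially small frequency. By part 3, the gain over deterministic rules is large exactly when $1+\ell$ is small compared with $\ln(\mathrm e/v)$.

Severity feedback does have a use: it reveals when the dither is unnecessary.

**Theorem 3 (Optimality in Hostile and Benign Environments).** *The supervised algorithm has the following properties almost surely.*

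1. *In every environment, it satisfies (1) and $J_T\le J^*+O(T^{-1/3})$.*
2. *If the partial sums of $c_k-J^*$ over the steps of $\mathcal B$ are bounded above, Algorithm 1 is used only finitely often.*
3. *Let $\ell=\beta=0$, and let $\mathcal B$ be the quantile tracker $b_{n+1}=b_n+n^{-2/3}(e-\alpha)$, $b_1\in[0,1]$, which plays $0^-$ if $b_n<0$ and $\min\{b_n,1\}$ otherwise. Let the scores be i.i.d. copies of $S$, with a log-concave density and $(1-\alpha)$-quantile $q^\circ$. Then $q_k\to q^\circ$ and $J_T\to\mathbb E\rho((S-q^\circ)_+)$. No algorithm with $\hat\alpha_T\to\alpha$ has a smaller $\liminf_TJ_T$ on these scores.*

The dither $F_\theta$ depends on $\rho$. A single dither also protects against all costs at once, and at each individual step.

**Proposition 2 (Exponential Tail at Every Step).** *Play $q_k=1$ if $\sum_{i<k}(e_i-\alpha)>0$. Otherwise, draw $q_k$ from the distribution function $\alpha^{1-q}$, with its atom at $0^-$. Then $\hat\alpha_T\le\alpha+1/T$ always, and $\hat\alpha_T\to\alpha$ almost surely. Moreover, conditionally on the past and on $s_k$,*
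$$
\mathbb P(z_k>y)\le\alpha^{y/(1+\ell)}\,\mathbb P(z_k>0)\qquad\text{for all }y\ge0.
$$
*For $\ell=0$ and $\rho(z)=z^p$, it follows that $\limsup_T\bar c_T\le\Gamma(p+1)/\ln^p(1/\alpha)$ almost surely.*

By Corollary 2, this one rule is asymptotically optimal as $\alpha\to0$ for all $p$ simultaneously.

Finally, a constant step size gives calibration at rate $O(1/T)$, but leaves an $O(\gamma)$ term in Theorem 1. Some loss is unavoidable, although it can be made quadratically smaller.

**Proposition 3 (Price of $O(1/T)$ Calibration).** *Let $\ell=\beta=0$ and $\rho(z)=z$, and let $\theta_*>0$ solve $(1+\theta_*)\mathrm e^{-\theta_*}=\alpha$. Consider algorithms with $|\hat\alpha_T-\alpha|\le B/T$ for all $T$ on every run. Let $\mathcal J(B)$ be the infimum of the almost sure bounds on $\limsup_TJ_T$ that they can guarantee. As $B\to\infty$,*
$$
\mathcal J(B)=J^*+(1+o(1))\,\frac{\pi^2\alpha^2(1-\alpha)^2}{8\,\theta_*^3\,\mathrm e^{-\theta_*}B^2}.
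$$

Near its equilibrium, the multiplier in our construction is a tangent function of the accumulated coverage error. The integrator of Conformal PID [3] has the same shape.

## 5 Numerical Examples

Table 1 evaluates (3) for $\ell=0$. It uses $U_\theta(1)=\mathrm e^\theta$ for linear cost and $U_\theta(1)=\cosh\sqrt{2\theta}$ for quadratic cost. No simulation is involved.

**Table 1:** Best guaranteed severity at frequency $v$.

| | $v=0.5$ | $v=0.1$ | $v=0.01$ |
|---|---|---|---|
| Any deterministic rule | 1 | 1 | 1 |
| Dithered ACI, $\rho(z)=z$ | 0.37 | 0.20 | 0.13 |
| Dithered ACI, $\rho(z)=z^2$ | 0.23 | 0.080 | 0.034 |

For the parameters $\alpha=0.1$ and $\beta=100$ used in [20], with linear cost, dithering lowers the worst-case average cost only from $9.9\times10^{-4}$ to $9.3\times10^{-4}$. The worst-case severity, however, falls from 1 to about $1/8$. At large $\beta$, nearly the same total harm is spread over more and much smaller failures.

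## 6 Conclusion and Limitations

At a fixed frequency, an online margin can make failures milder, and (3) says exactly by how much. The worst-case gain comes from randomization. Severity feedback does not increase it, but can confine the randomization to the environments that need it.

Our analysis has three limitations. First, we fix the frequency in order to separate severity from rarity. When fewer failures come at no cost in performance, a one-sided constraint is the better design goal [22]. Second, we do not optimize task performance, and the dither uses large margins. Some conservatism is unavoidable: for linear cost and i.i.d. Bernoulli($v$) scores, severity $\kappa$ at frequency $v$ requires an average margin of $1-\kappa$. Third, as in [20], scores must be bounded and the controller must be able to realize every margin.

# Appendix

## A Proof

We repeatedly use a consequence of the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. For any uniformly bounded adapted sequence $(Y_k)$, almost surely,
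$$
\max_{t\le T}\Big|\sum_{k\le t}(Y_k-\mathbb E_kY_k)\Big|=O(\sqrt{T\ln T}). \tag{7}
$$

### A.1 Proof of Proposition 1

Let the environment choose $s_k\equiv1$ if $q_k=0^-$ has positive probability given the past, and $s_k\equiv0$ otherwise. In the second case there is no miscoverage. In the first, $q_k\le w$, so $c_k\ge\rho(1-w)$. For a deterministic algorithm, $w=0$ and the resulting sequence is fixed. Then $c_k=e_k$, and (1) gives $(1+\beta)J_T\to\alpha$. ∎

### A.2 Proof of Lemma 1

Let $\bar\rho(y)=\rho(\min\{(1+\ell)y,1\})$. The kernel has three properties:

- it is continuous and nonnegative;
- it is nondecreasing in its first argument;
- $K(\tau,q)\le\bar\rho((\tau-q)_+)$.

By induction, each $u_n$ with $n\ge1$ is continuous and nondecreasing, with $u_n(0)=0$. By Fubini's theorem,
$$
u_{n+1}(\tau)\le\int_{[0,\tau]}\bar\rho(\tau-q)\,du_n(q)=\int_0^\tau u_n(\tau-y)\,d\bar\rho(y).
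$$
Hence $u_n(\tau)\le\mathrm e^{t\tau}m(t)^n$ for every $t>0$, where $m(t)=\int_0^1\mathrm e^{-ty}d\bar\rho(y)$. The measure $d\bar\rho$ has no atom at 0, so $m(t)\to0$ as $t\to\infty$. Choosing $t$ with $\theta m(t)<1$ proves uniform convergence.

Thus $U_\theta$ is continuous and nondecreasing on $[0,1]$, with $U_\theta(0)=1$. Summing the recursion gives $U_\theta(\tau)=1+\theta\int K(\tau,q)\,dU_\theta(q)$, which is (5). So far we have used only the three listed properties.

Since $U_\theta(1)$ is an everywhere convergent power series in $\theta$, the function $a_\theta$ is continuous and tends to 1 as $\theta\downarrow0$. Since $u_1(1)=K(1,0)=1$, we have $a_\theta\le1/(1+\theta)$. The ratio in (3) is therefore negative near 0, positive for large $\theta$, and tends to 0 at infinity. So it attains a positive maximum.

For $\theta\ge1$, the ratio is below $\alpha/(1+\beta)$ because $a_\theta>0$. For $\theta<1$, the bound $K\le1$ gives $u_n(1)\le1$, and so $a_\theta\ge1-\theta$. The ratio is then at most
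$$
1-\frac{1+\beta-\alpha}{\beta+\theta}<\frac\alpha{1+\beta}.\qquad∎
$$

### A.3 Proof of Lemma 2

**Part (a).** Identify the atom $0^-$ with the point 0, and set
$$
I(\tau,x)=\int_{[0,x]}\big(\theta K(\tau,q)-1\big)\,dF_\theta(q).
$$
By (5), $I(\tau,\tau)=-a_\theta$ for every $\tau$. Also, $I$ is nondecreasing in its first argument.

Fix a score function $s$. The set $\{q:s(q)>q\}$ is relatively open in $[0,1]$ and does not contain 1. So the miscoverage set $\{0\}\cup\{q:s(q)>q\}$ is a disjoint union of an initial piece and at most countably many intervals $(\tau',\tau)$. The initial piece is $[0,\tau_0)$ if $s(0)>0$. Otherwise it is $\{0\}$, and we put $\tau_0=0$.

Each right endpoint $\tau$ satisfies $s(\tau)=\tau$. On the corresponding piece,
$$
s(q)-q\le\min\{(1+\ell)(\tau-q),\,1-q\},
$$
so the cost is at most $K(\tau,q)$.

Since $F_\theta$ has no atom in $(0,1]$, the initial piece contributes at most $I(\tau_0,\tau_0)=-a_\theta$ to $\mathbb E[\theta c-e]$. Each other interval contributes at most
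$$
I(\tau,\tau)-I(\tau,\tau')\le I(\tau,\tau)-I(\tau',\tau')=0.
$$
Outside the miscoverage set, $c=e=0$. This proves (a).

**Part (b).** Since $K$ is nonincreasing in its second argument, the reflected kernel $\tilde K(x,y)=K(1-y,1-x)$ has the three properties listed in A.2. The same construction gives a random variable $Y\in[0,1]$, whose only atom is a mass $\tilde a$ at 0, such that
$$
\theta\,\mathbb E\tilde K(x,Y)=\mathbb P(Y\le x)-\tilde a.
$$
With $\tau=1-Y$, this reads
$$
\theta\,\mathbb EK(\tau,q)=\mathbb P(\tau\ge q)-\tilde a\qquad(0\le q\le1). \tag{8}
$$
Let $Q\sim F_\theta$ be independent of $\tau$. The quantity $\mathbb P(Q\le\tau)-\theta\,\mathbb EK(\tau,Q)$ equals $a_\theta$ by (5) and equals $\tilde a$ by (8). Hence $\tilde a=a_\theta$.

Now take the $\ell$-Lipschitz score function
$$
s_\tau(q)=\min\{1,\ \tau+\ell(\tau-q)_+\}. \tag{9}
$$
Its cost at $q$ is exactly $K(\tau,q)$, and $s_\tau(q)>q$ holds exactly when $\tau>q$. Thus $\mathbb Ee\le\mathbb P(\tau\ge q)$ for every margin, including $0^-$. Equation (8) gives (b). ∎

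### A.4 Proof of Lemma 3

If $\delta_k\le0$, then $L_k=0$ and $\delta_k$ increases. If $\delta_k\ge1$, then $L_k\ge1$ and $\delta_k$ decreases. Every increment lies in $[-(1+\beta),1]$. Hence $\delta_k$ stays in $[-(1+\beta),2]$, an interval of length $W$.

Let $(y_k)$ lie in an interval of length $w$. Put $\Delta_m=1/\gamma_m$, and $\Delta_k=1/\gamma_k-1/\gamma_{k-1}\ge0$ for $k>m$. Summation by parts gives
$$
\Big|\sum_{k=m}^n\frac{y_k-y_{k+1}}{\gamma_k}\Big|=\Big|\sum_{k=m}^n\Delta_k(y_k-y_{n+1})\Big|\le\frac w{\gamma_n}.
$$
Taking $y_k=\delta_k$ proves the first claim. For the second, take $y_k=\delta_k^2\in[0,W^2]$, and use $|L_k-\alpha|\le W$ in the identity
$$
\delta_k(L_k-\alpha)=\frac{\delta_k^2-\delta_{k+1}^2}{2\gamma_k}+\frac{\gamma_k}2(L_k-\alpha)^2.\qquad∎
$$

### A.5 Proof of Theorem 1

Let $X_k=c_k-C\delta_k(L_k-\alpha)$. We claim that $\mathbb E_kX_k\le J^*$.

1. If $\delta_k\le0$, then $X_k=C\delta_k\alpha\le0$.
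2. If $\delta_k\ge1$, then $L_k-\alpha=1-\alpha+\beta c_k\ge c_k/C$, so $X_k\le0$.
3. Otherwise, Lemma 2(a) gives $(\beta+\theta_k)\mathbb E_kc_k\le\mathbb E_kL_k-a_{\theta_k}$. Since $C\delta_k=1/(\beta+\theta_k)$, we obtain
$$
\mathbb E_kX_k\le\frac{\alpha-a_{\theta_k}}{\beta+\theta_k}\le J^*.
$$

Consequently, for all $m\le n$,
$$
\sum_{k=m}^n(c_k-J^*)\le C\sum_{k=m}^n\delta_k(L_k-\alpha)+\sum_{k=m}^n(X_k-\mathbb E_kX_k). \tag{10}
$$
Lemma 3 bounds the first sum on the right. Since $|X_k|\le1+CW^2$, the Azuma–Hoeffding inequality bounds the second, which gives the stated inequality. The last assertion follows from Lemma 3, (7) and (10). ∎

### A.6 Proof of Theorem 2

Draw the score functions independently from the law in Lemma 2(b). Then $\mathbb E_k[\theta c_k-e_k]\ge-a_\theta$ for every algorithm, and (7) gives (6). For a calibrated algorithm, add $\beta J_T$ to both sides and use (1). This yields $(\beta+\theta)J_T\ge\alpha-a_\theta-o(1)$. ∎

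### A.7 Proof of Corollary 1

**Part 1.** Sufficiency is Theorem 1 with $(\alpha,\beta)=(v,0)$. For necessity, let $\theta$ attain $J^*(v,0)$. If $\liminf_T\hat\alpha_T\ge v$, then (6) gives
$$
\liminf_T\bar c_T\ge\frac{1-a_\theta/v}\theta=\kappa^*(v).
$$

**Part 2.** Write $J^*=J^*(\alpha,\beta)$. By Lemma 1, $v=\alpha-\beta J^*$ lies in $(0,1)$. The inequality $(\beta+\theta)J^*\ge\alpha-a_\theta$ is equivalent to $\theta J^*\ge v-a_\theta$. It holds for all $\theta$, with equality for some $\theta$. Hence $J^*=J^*(v,0)$. ∎

### A.8 Proof of Corollary 2

For $\ell=0$ and $\rho(z)=z^p$, the beta integral gives
$$
u_n(x)=\frac{\Gamma(p+1)^nx^{np}}{\Gamma(np+1)}.
$$

**Part 1.** Here $a_\theta=\mathrm e^{-\theta}$. The function $(v-\mathrm e^{-\theta})/\theta$ has a unique critical point, given by $(1+\theta)\mathrm e^{-\theta}=v$. Its value there is $\mathrm e^{-\theta}$. Thus $\kappa^*(v)=1/(1+\theta)$, which is the claim. Since $\theta\ge\ln(1/v)$, we also get $\kappa^*(v)\le1/\ln(\mathrm e/v)$.

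**Part 2.** Here $U_\theta(1)=E_p(\Gamma(p+1)\theta)$, where $E_p(x)=\sum_nx^n/\Gamma(np+1)$ is the Mittag-Leffler function. It satisfies $\ln E_p(x)\sim x^{1/p}$ as $x\to+\infty$ [11]. So the solution $\theta(v)$ of $a_\theta=v$ satisfies $\theta(v)\sim\ln^p(1/v)/\Gamma(p+1)$. For any $\eta\in(0,1)$, (3) gives
$$
\frac{1-\eta}{\theta(\eta v)}\le\kappa^*(v)\le\frac1{\theta(v)}.
$$
Let $v\to0$ and then $\eta\to0$.

**Part 3, upper bound.** The convolution inequality in A.2 gives $u_n(x)\le(1+\ell)^nx^n/n!$, so $a_\theta\ge\mathrm e^{-(1+\ell)\theta}$. Hence $\kappa^*(v)$ is at most $1+\ell$ times its value for $\ell=0$. It is also below 1 by Lemma 1.

**Part 3, lower bound.** Let $t=4\ln(2/v)$ and $b=\min\{(1+\ell)/t,\,3/4\}$. Use the score function (9), with $\tau$ the minimum of 1 and an exponential variable of rate $t$.

For $q\le1/4$ we have $q+1/t<1$, so
$$
\mathbb Ec\ge b\,\mathbb P(\tau>q+1/t)=(b/\mathrm e)\,\mathbb Ee.
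$$
For $q>1/4$ we have $\mathbb Ee\le v/2$. Thus $\mathbb Ec\ge(b/\mathrm e)(\mathbb Ee-v/2)$ at every margin.

Run Algorithm 1 with $(\alpha,\beta)=(v,0)$ against i.i.d. copies of this score function. Theorem 1 and (7) give $\kappa^*(v)\ge b/(2\mathrm e)$, which implies the stated bound. ∎

### A.9 Proof of Theorem 3

Let $\mathcal D$ be the set of steps at which Algorithm 1 is used. Whether $k\in\mathcal D$ is determined by the past. Applying (10), Lemma 3 and (7) along $\mathcal D$ gives, almost surely,
$$
\max_{0\le t\le T}\ \sum_{k\in\mathcal D\cap(t,T]}(c_k-J^*)=O(\sqrt{T\ln T}). \tag{11}
$$

**Part 1.** The sum $\sum_{k\le T}(L_k-\alpha)$ splits into the errors of the two components, and each is $o(T)$. This gives (1). Let $t$ be the last step up to $T$ at which $\mathcal B$ is used, or 0 if there is none. By (4), $\sum_{k\le t}(c_k-J^*)\le t^{2/3}+1$. Adding (11) proves the cost bound.

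**Part 2.** Under the hypothesis, (11) shows that the left side of (4) is at most $O(\sqrt{k\ln k})$. So (4) fails for all large $k$.

**Part 3.** Let $f$ be the density, extended by zero to $\mathbb R$. Define
$$
g(q)=\mathbb E\rho((S-q)_+),\qquad \lambda=\int_0^1\frac{f(q^\circ+y)}{f(q^\circ)}\,d\rho(y),\qquad \psi(q)=g(q)-\lambda\,\mathbb P(S>q).
$$
The point $q^\circ$ is interior to the support of $f$, so $0<\lambda<\infty$. By Fubini's theorem,
$$
\psi(q)=\int_q^\infty\Big[\int_0^1f(x+y)\,d\rho(y)-\lambda f(x)\Big]dx.
$$
Log-concavity gives $f(x+y)f(x')\ge f(x)f(x'+y)$ for $x\le x'$ and $y\ge0$. So the bracket is nonnegative for $x\le q^\circ$ and nonpositive for $x\ge q^\circ$. Hence $q^\circ$ minimizes $\psi$.

Every algorithm therefore satisfies $\mathbb E_k[c_k-\lambda e_k]\ge g(q^\circ)-\lambda\alpha$. By (7), $\hat\alpha_T\to\alpha$ implies $\liminf_TJ_T\ge g(q^\circ)$. This is the optimality claim.

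Next we show that $g(q^\circ)<J^*$. Let $\theta=1/\lambda$ and $Q\sim F_\theta$. Lemma 2(a) gives $\mathbb E\psi(Q)\le-\lambda a_\theta$. The function $\psi$ is continuous with $\psi(1)=0$. Moreover, $Q$ has positive mass in every neighborhood of 1, because $dF_\theta\ge a_\theta\theta\,d\rho$. The minimum of $\psi$ is therefore strictly below $-\lambda a_\theta$, and
$$
g(q^\circ)=\psi(q^\circ)+\lambda\alpha<\frac{\alpha-a_\theta}\theta\le J^*.
$$

The tracker stays in $[-1,2]$, so it is calibrated by the argument of A.4. Without changing the law of the process, we may feed the two components from two independent i.i.d. streams. On its own stream, the tracker is the Robbins–Monro quantile recursion. This recursion converges almost surely when the quantile is unique and the step sizes have infinite sum and finite sum of squares [2, 7]. Thus $b_n\to q^\circ$.

By continuity of $g$ and (7), the tracker's average cost tends to $g(q^\circ)<J^*$. Part 2 now shows that only the tracker is used after a finite time, and both limits follow. ∎

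### A.10 Proof of Proposition 2

**Frequency.** Let $d_k=\sum_{i<k}(e_i-\alpha)$. It can increase only when $d_k\le0$, so $d_k\le1$ for all $k$. Let $t$ be the last step up to $T$ with $d_t>0$, or 0 if there is none. Then $d_{t+1}\ge-1$. For $t<k\le T$, the atom at $0^-$ gives $\mathbb E_ke_k\ge\alpha$. By (7), $d_{T+1}\ge-O(\sqrt{T\ln T})$, and so $\hat\alpha_T\to\alpha$.

**Tail.** If $q_k=1$, both probabilities vanish. Otherwise, the margin has the law of $Y_+$, where $Y$ has density proportional to $\alpha^{-x}$ on $(-\infty,1]$. The function $\chi(x)=s_k(x_+)-x_+$ is $(1+\ell)$-Lipschitz on this half-line, and $\chi(1)\le0$.

Put $b=y/(1+\ell)$. If $\chi(x)>y$, then $x+b<1$ and $\chi(x+b)>0$. So translation by $b$ maps $\{\chi>y\}$ into $\{\chi>0\}$, and it multiplies the probability of this set by $\alpha^{-b}$. This proves the tail bound.

For $\ell=0$, integrating the tail bound against $py^{p-1}dy$ gives
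$$
\mathbb E_kc_k\le\frac{\Gamma(p+1)}{\ln^p(1/\alpha)}\,\mathbb E_ke_k.
$$
Equation (7) completes the proof. ∎

### A.11 Proof of Proposition 3

**One-step bounds.** For $\lambda>0$, let $\phi(\lambda)=\lambda(\alpha-\mathrm e^{-1/\lambda})$. Then $\phi''(\lambda)=-\lambda^{-3}\mathrm e^{-1/\lambda}<0$, and $\phi$ attains its maximum $J^*$ at $\lambda_*=1/\theta_*$. Since $\theta_*\ge\ln(1/\alpha)>1-\alpha$, we have $\lambda_*<C$. Put $H=\theta_*^3\mathrm e^{-\theta_*}$ and $\sigma^2=\alpha(1-\alpha)$.

For real $\lambda$, let $\Pi(\lambda)$ be the margin 1 if $\lambda\le0$, the margin $0^-$ if $\lambda\ge C$, and a draw from $F_{1/\lambda}$ otherwise. Let $\bar\phi$ equal $\phi$ on $(0,C)$ and 0 elsewhere. Lemma 2 and the first two cases of A.5 give:

- **(A)** Playing $\Pi(\lambda)$ ensures $\mathbb E[c-\lambda(e-\alpha)]\le\bar\phi(\lambda)$.
- **(B)** For $\lambda>0$, the environment can ensure $\mathbb E[c-\lambda(e-\alpha)]\ge\phi(\lambda)$.

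**Potentials.** Fix $\eta\in(0,1/2)$. For $\varepsilon,r>0$, define
$$
G_\pm(\lambda)=\varepsilon+\tfrac12(1\pm\eta)H\min\{(\lambda-\lambda_*)^2,\,r^2\}.
$$
Choose $r$, independently of $\varepsilon$, so small that $N=[\lambda_*-r,\lambda_*+r]\subset(0,C)$, that $\mathrm e^{8Hr/\sigma^2}\le1+\eta$, and that
$$
\bar\phi+G_-\le J^*+\varepsilon\ \text{ on }\mathbb R,\qquad \phi+G_+\ge J^*+\varepsilon\ \text{ on }N. \tag{12}
$$
This is possible by Taylor's theorem on $N$, and by concavity of $\phi$ and $J^*>0$ outside $N$.

For either sign, let $\Lambda$ solve
$$
\Lambda'=-\frac{2(1\pm\eta)}{\sigma^2}\,G_\pm(\Lambda),\qquad \Lambda(0)=\lambda_*,
$$
and let $\Psi'=-\Lambda$. For real $d$, define $\lambda(d)=\int_{d-\alpha}^{d+1-\alpha}\Lambda(x)\,dx$. For $e\in\{0,1\}$ we have the identity
$$
\Psi(d+e-\alpha)-\Psi(d)=-\lambda(d)(e-\alpha)+R(d), \tag{13}
$$
where $R(d)=(1-\alpha)\Psi(d-\alpha)+\alpha\Psi(d+1-\alpha)-\Psi(d)$.

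By the mean value theorem and Taylor's theorem, there are $x_1,x_2\in[d-\alpha,d+1-\alpha]$ with
$$
\lambda(d)=\Lambda(x_1),\qquad R(d)=\tfrac12\sigma^2\Psi''(x_2)=(1\pm\eta)G_\pm(\Lambda(x_2)).
$$
The function $G_\pm$ is $2Hr$-Lipschitz, so the differential equation shows that $\ln G_\pm(\Lambda(x))$ is $8Hr/\sigma^2$-Lipschitz in $x$. Hence $G_\pm(\Lambda)$ varies by a factor of at most $1+\eta$ on a unit interval. For the respective signs, it follows that
$$
R(d)\le G_-(\lambda(d)),\qquad R(d)\ge G_+(\lambda(d)). \tag{14}
$$
Finally, $\Lambda(x)\in N$ exactly when $|x|\le x_\pm$, where
$$
x_\pm=\frac{\sigma^2}{2(1\pm\eta)}\int_0^r\frac{dy}{\varepsilon+\frac12(1\pm\eta)Hy^2}=\frac{\pi\sigma^2}{(1\pm\eta)^{3/2}\sqrt{8H\varepsilon}}+O(1).
$$
Here and below, $O(1)$ depends only on $\alpha$ and $\eta$. Take
$$
\varepsilon=\varepsilon_\pm:=(1\pm\eta)^{-4}\frac{\pi^2\sigma^4}{8HB^2},
$$
so that $x_\pm=(1\pm\eta)^{1/2}B+O(1)$. Let $d_k=\sum_{i<k}(e_i-\alpha)$.

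**Upper bound.** Use the minus sign and play $\Pi(\lambda(d_k))$. Outside $[-x_-,x_-]$, the slope of $\Lambda$ is negative and bounded away from zero, uniformly in $\varepsilon$. So the rule plays 1 when $d_k\ge x_-+O(1)$, and plays $0^-$ when $d_k\le-x_--O(1)$. Therefore $|d_k|\le x_-+O(1)\le B$ on every run, once $B$ is large.

By (A) and (12)–(14),
$$
\mathbb E_k\big[c_k+\Psi(d_{k+1})-\Psi(d_k)\big]\le J^*+\varepsilon_-.
$$
Since $\Psi(d_k)$ is bounded, (7) gives $\mathcal J(B)\le J^*+\varepsilon_-$.

**Lower bound.** Use the plus sign. For large $B$ we have $x_+\ge B+1$, so $\lambda(d)\in N$ whenever $|d|\le B$. Against any algorithm with $|d_k|\le B$, let the environment use (B) with $\lambda=\lambda(d_k)$. By (12)–(14),
$$
\mathbb E_k\big[c_k+\Psi(d_{k+1})-\Psi(d_k)\big]\ge J^*+\varepsilon_+.
$$
Equation (7) gives $\mathcal J(B)\ge J^*+\varepsilon_+$. Letting $B\to\infty$ and then $\eta\to0$ proves the proposition. ∎
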